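# Robust cooperative output regulation for networks of unknown time-varying parabolic systems without an internal model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of heterogeneous one-dimensional parabolic agents with boundary input and anti-collocated output are considered. All coefficients are unknown and may vary in time, and there is no model of the reference or of the disturbances. It is shown that one fixed family of *linear* sampled-data regulators achieves cooperative output regulation at a prescribed exponential rate. The graph must be rooted at the leader, and the diffusion and input coefficients must stay away from zero. The data must be of Gevrey order less than two in time, uniformly for the coefficients and with at most exponential growth for the signals. Each regulator uses only the index of its agent, a common clock and one noise-free relative output measurement. States and inputs converge to the solution of the regulator equations, while gains and sampling rates grow without bound. An example shows that no linear regulator with finite noise gain, of any dimension, can solve this problem. A second example shows that regulation with bounded inputs can fail at Gevrey order two. If bounds on the data are known, periodic regulators with finite noise gain achieve any prescribed accuracy.

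## 1 Introduction

Cooperative output regulation requires the outputs of all agents in a network to follow a reference that only some of them can access. Deutscher [1] solved this problem for parabolic agents with spatially- and time-varying coefficients by backstepping and observer-based feedforward control. That design needs exact models of the agents, the reference and the disturbances, including the time evolution of all coefficients. The concluding section of [1] raises the question of *robust* regulation when the controlled outputs are measured. It names the lack of a suitable internal model as the obstacle.

For time-invariant parabolic systems, internal models give robust cooperative regulators [2]. Error feedback, adaptive and observer-based designs for such systems can be found in [3–5], and funnel control of a heat equation with collocated input and output in [6]. For time-varying distributed-parameter systems, robust regulators are available in the stable periodic case with known period [7]. The general problem is difficult even for ODEs. Zha and Zhang [8] showed that a single uncertain parameter can rule out finite-dimensional linear internal models. Their adaptive regulators [9] treat unknown constant parameters in plants with known time dependence, relative degree and control direction. An anti-collocated parabolic agent, however, has no finite relative degree. Exact regulation under an unknown time-varying reaction coefficient appears to be open even for one agent with known diffusion coefficient.

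This paper answers the question from [1] in two parts.

* Robust cooperative output regulation is possible without any model (Theorem 7). The same linear regulators work for all networks described in the abstract. The uncertainty need not be small, and it includes the time-varying diffusion coefficients, the control directions and the graph. Exact measurements and growing gains are required.
* The missing internal model does not exist (Theorem 9). No linear regulator with finite noise gain is robust with respect to the amplitude of one sinusoidal reaction term.

Theorem 8 gives approximate regulation with finite noise gain when bounds on the data are known. Theorem 10 shows that the Gevrey order cannot be raised to two.

Backstepping is used only in the analysis. It shows that the ideal state feedback is a series in the time derivatives of the tracking error, in which the reaction and Robin coefficients and the exogenous signals do not appear. The series still contains the diffusion and input coefficients. The main step is to show that short input pulses allow a linear regulator to multiply a stored number by functions of these unknown quantities, to any accuracy. The same pulses pass numbers to the neighbours.

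Several ingredients are known. Estimating an ideal control signal by linear probing and polynomial approximation is due to Miller [10], who treated finite-dimensional minimum phase plants. Correcting the previous input by output derivatives is the idea of time delay control [11]. Time-varying kernels and their use for reflection go back to Colton [12]; see [13, 14] for Gevrey coefficients. The series is the flatness parameterization of [15].

Section 2 states the problem and Section 3 derives the ideal feedback. Section 4 develops the probing, and Section 5 assembles the regulators. The two examples are in Section 6.

*Elements from graph theory and definitions.* The graph has nodes $0,\dots,N$, where $0$ is the leader. Node $i\ge1$ has weights $w_{ij}\ge0$ with $w_{ii}=0$ and $\sum_{j=0}^Nw_{ij}=1$. There is an edge from $j$ to $i$ if $w_{ij}>0$. Put $A=[w_{ij}]_{i,j=1}^N$ and $L=I-A$. If every node can be reached from $0$, then $\|A^N\|_\infty<1$.

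The supremum norm in $z$ is $\|\cdot\|$. Norms of network quantities include the maximum over the agents. For a given order $\alpha$, let
$$|f(t)|_\rho=\sup_{n\ge0}\frac{\|\partial_t^nf(t)\|}{\rho^n\,n!^\alpha}.$$
A function is *Gevrey* if, on each compact time interval, this is bounded for some $\rho$. It is *uniformly Gevrey* if one $\rho$ and one bound serve for all $t\ge0$. Gevrey classes are closed under products, reciprocals, composition and inversion of diffeomorphisms, with uniform constants [16].

## 2 Problem formulation

Consider $N\ge1$ agents on $z\in(0,1)$, $t>0$,
$$
\begin{aligned}
\dot x_i(z,t)&=\lambda_i(t)x_i''(z,t)+a_i(z,t)x_i(z,t)+d_{1,i}(z,t),\\
x_i'(0,t)&=q_i(t)x_i(0,t)+d_{2,i}(t),\\
x_i'(1,t)&=p_i(t)x_i(1,t)+b_i(t)u_i(t)+d_{3,i}(t),\\
y_i(t)&=x_i(0,t)+d_{4,i}(t),
\end{aligned}\tag{1}
$$
with $\lambda_i>0$ and $x_i(\cdot,0)\in C[0,1]$. The data are smooth in $t$, where $a_i$ takes values in $C[0,1]$ and $d_{1,i}$ in $L^\infty(0,1)$. The reference is $y_0=r$, and $e_i=y_i-r$ is the *tracking error*. Agent $i$ measures only
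$$\eta_i=\sum_{j=0}^Nw_{ij}(y_i-y_j),\qquad\text{so that}\quad\eta=Le.\tag{2}$$

It is assumed that the following holds for some integer $R\ge2$, with $\alpha=2-1/R$.

**(A1)** Each $f\in\{\lambda_i,1/\lambda_i,b_i,1/b_i,a_i,q_i,p_i\}$ satisfies $|f(t)|_R\le R$ for all $t\ge0$.

**(A2)** $N\le R$, and $\|A^n\|_\infty\le R(1-1/R)^n$ for all $n\ge0$.

**(A3)** The function $W(t)=\max\{|r(t)|_R,\max_{k,i}|d_{k,i}(t)|_R\}$ is bounded by a multiple of $\mathrm e^{Rt}$.

The set of networks satisfying (A1) and (A2) is denoted by $\Sigma_R$. These sets increase with $R$, while $W$ does not increase. Their union contains every leader-rooted network whose coefficients are uniformly Gevrey of order less than two, with $\lambda_i$ and $|b_i|$ bounded away from zero. Signals from finite-dimensional linear time-invariant exosystems satisfy (A3). Except in Theorem 8, the final regulators do not know $R$.

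The form (1) also covers agents $\dot x=\lambda(z,t)x''+\phi(z,t)x'+a(z,t)x+d_1$ on $(0,\bar z)$ with $y=c(t)x(0,t)+d_4$. Put $\ell(t)=\int_0^{\bar z}\lambda^{-1/2}\,\mathrm dz$ and use the coordinate $\xi=\ell^{-1}\int_0^z\lambda^{-1/2}$. This gives the diffusion coefficient $\ell^{-2}$ and some advection coefficient $\psi$. Multiplying the state by $c\exp(\frac12\ell^2\int_0^\xi\psi)$ then yields (1). The assumptions are met in the following two cases:

* The agents are those of [1], where $\lambda\in C^2$ and $\phi\in C^1$ do not depend on $t$, and the Gevrey bounds are uniform in $t$.
* All data are uniformly Gevrey of order less than two jointly in $(z,t)$, and $\lambda,|b|,|c|$ are bounded away from zero.

A *linear sampled-data regulator* has sampling instants that are fixed in advance and do not accumulate. Between two instants, its output is a prescribed linear combination of its initial value and the samples taken so far. The task is to find such regulators $\eta_i\mapsto u_i$ that give $e_i(t)=O(\mathrm e^{-\mu t})$ for a given $\mu>0$.

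In what follows, $C$ and $O(\cdot)$ denote bounds that depend only on $R$ and $\mu$, unless stated otherwise. In an estimate over a time interval, $W$ is the supremum of $W(t)$ on that interval. The index $i$ is dropped when one agent is considered.

Let $H(z,\zeta,t)$ be the Neumann heat kernel on $[0,1]$. By the method of images, for bounded $t$,
$$\int_0^1H\,\mathrm d\zeta=1,\qquad 0\le H\le Ct^{-1/2},\qquad|\partial_tH(z,\zeta,t)|\le Ct^{-1}H(z,\zeta,2t).\tag{3}$$
With $H_{t,s}(\zeta)=H(\cdot,\zeta,\int_s^t\lambda)$, solutions are understood in the mild sense
$$
\begin{aligned}
x(t)={}&\int_0^1H_{t,t_0}\,x(\zeta,t_0)\,\mathrm d\zeta+\int_{t_0}^t\!\int_0^1H_{t,s}\,(ax+d_1)\,\mathrm d\zeta\,\mathrm ds\\
&+\int_{t_0}^t\lambda\big[H_{t,s}(1)(px(1,s)+bu+d_3)-H_{t,s}(0)(qx(0,s)+d_2)\big]\mathrm ds.
\end{aligned}\tag{4}
$$
For bounded $u$, this weakly singular Volterra equation has a unique continuous solution. Gronwall's inequality gives
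$$\|x(t)\|\le C\big(\|x(t_0)\|+\sup|u|+W\big),\qquad t_0\le t\le t_0+1.\tag{5}$$
In particular, every sampled-data loop has a unique global solution.

## 3 Local state feedback regulator

This section determines the feedback that would be applied if everything were known. It is based on the Cauchy problem
$$\dot X=\lambda X''+aX+d,\qquad X(0,t)=g_0(t),\qquad X'(0,t)=g_1(t)\tag{6}$$
on $0\le z\le Z$. The next lemma is essentially known [12–15], but the uniformity of its constants is needed here.

**Lemma 1 (Cauchy problem and backstepping transformation).** *Let $1/\lambda$, $q$ and $a$ satisfy the bound in (A1) on a time interval, where $a$ takes values in $C[0,Z]$. Let $\mu\ge0$.*

*(i) For Gevrey data, (6) has exactly one Gevrey solution. For $\rho\ge2R$,*
$$|X(t)|_{4\rho}+|X'(t)|_{4\rho}\le C(R,Z,\rho)\big(|g_0(t)|_\rho+|g_1(t)|_\rho+|d(t)|_\rho\big).$$

*(ii) There is a kernel $k$, with $k,k_z,k_t,k_{zt}$ continuous and bounded by $C(R,Z,\mu)$, such that every Gevrey solution with $d=0$ and $g_1=qg_0$ satisfies*
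$$\mathcal TX:=X(z,t)-\int_0^zk(z,\zeta,t)X(\zeta,t)\,\mathrm d\zeta=\sum_{n=0}^\infty\frac{z^{2n}}{(2n)!}\,\mathcal D^ng_0(t),\tag{7}$$
*where $\mathcal D=\lambda^{-1}(\partial_t+\mu)$. The series solves (6) with $a=-\mu$ and $d=g_1=0$.*

The proof is in the Appendix.

The *regulator equations* are (6) with $d=d_1$, $g_0=r-d_4$ and $g_1=qg_0+d_2$. Denote their solution by $x^*$, and put $u^*=({x^*}'(1,t)-px^*(1,t)-d_3)/b$. Then $(x^*,u^*)$ is a trajectory of (1) with $e=0$, and
$$|x^*(t)|_{8R}+|u^*(t)|_{8R}\le CW(t).\tag{8}$$
The deviation $\tilde x=x-x^*$ solves (1) without disturbances and with the input $u-u^*$. Moreover, $e=\tilde x(0,\cdot)$.

**Lemma 2 (Smoothing).** *Let $0<h\le1$, and let $u$ be constant on $(t-h,t)$. Then $\tilde x$ is a classical Gevrey solution on $(t-h,t]$. Its left derivatives at $t$ satisfy*
$$\|\partial_t^n\tilde x(t)\|\le C_h^{n+1}n!^\alpha\big(\|\tilde x(t-h)\|+|u|+W\big),$$
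*where $C_h$ depends only on $R$ and $h$.*

The proof is in the Appendix.

For piecewise constant $u$, Lemmas 1 and 2 show that the continuous function $\varepsilon=\mathcal T\tilde x$ solves the *target system*
$$\dot\varepsilon=\lambda\varepsilon''-\mu\varepsilon,\qquad\varepsilon'(0,t)=0,\qquad\varepsilon'(1,t)=b\,(u-U),\tag{9}$$
with
$$U=u^*+\frac1b\Big[(k(1,1,t)-p)\,\tilde x(1,t)+\int_0^1k_z(1,\zeta,t)\,\tilde x(\zeta,t)\,\mathrm d\zeta\Big].$$
The choice $u=U$ corresponds to the state feedback regulator of [1]. The Volterra operator $\mathcal T$ and its inverse are bounded on $C[0,1]$ and Lipschitz in $t$. Hence
$$U(t)=u^*(t)+\mathcal K(t)\varepsilon(t),\qquad\|\mathcal K(t)\|\le C,\qquad\|\mathcal K(t)-\mathcal K(s)\|\le C|t-s|.\tag{10}$$
On the other hand, $\varepsilon'(1,t)$ can be computed from the series in (7). Wherever $u$ is constant, this yields
$$U(t)=u(t)-\frac1{b(t)}\sum_{n=1}^\infty\frac{\mathcal D^ne(t)}{(2n-1)!}.\tag{11}$$
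Only $\lambda$ and $b$ remain in (11). They are unknown, and the agents measure $\eta=Le$ instead of $e$. The next section provides the tool for both difficulties.

## 4 Linear probing of the agents

Introduce the parameter vector
$$\vartheta(t)=(\ell,\kappa,\beta),\qquad\ell=\lambda^{-1/2},\qquad\kappa=\frac{\dot\ell}{4\ell},\qquad\beta=\frac b\ell.$$
On $\Sigma_R$ it is uniformly Lipschitz in $t$. It takes values in a compact set
$$\Theta=\{1/R\le\ell\le R,\ |\kappa|\le C,\ 1/C\le|\beta|\le C\}.$$
Let $\Lambda(z)=\max(0,1-|z|)$. For $0<\omega\le1$ and $\zeta\in[\omega,4R]$, define the *readout*
$$M_\zeta[f](t)=\frac12\int_0^\infty\Lambda\Big(\frac{z-\zeta}\omega\Big)\sum_{n=0}^\infty\frac{z^{2n}}{(2n)!}f^{(n)}(t)\,\mathrm dz,\tag{12}$$
with left derivatives. It contains no agent data.

The next lemma shows that the readout of a pulse response has peaks at the odd multiples of $\ell$. All coefficients not contained in $\vartheta$ contribute only $O(\omega)$.

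**Lemma 3 (Pulse response).** *Let $0<h\le\omega^4$ and $[t',t'+2h]\subset[s,s+\omega^2]$. Consider an undisturbed agent satisfying (A1) that is at rest at $t'$. Apply the input $1/h$ on $(t',t'+h)$ and zero afterwards, and let $y^p$ be the output. Then*
$$\big|M_\zeta[y^p](t'+2h)-J(\zeta,\vartheta(s))\big|\le C_0\,\omega,$$
*where $C_0$ depends only on $R$ and $\mu$, and*
$$J(\zeta,\vartheta)=\beta\sum_{\nu=1,3,5,\dots}\mathrm e^{-\kappa\nu^2\ell^2}\Lambda\Big(\frac{\nu\ell-\zeta}\omega\Big).$$

**Proof.** Let $x^p$ be the state. Unless stated otherwise, all quantities are taken at $t'+2h$.

*Step 1: concentration at $z=1$.* On $[t',t'+2h]$ the input term in (4) is bounded by $Ch^{-1/2}$. By Gronwall's inequality, so is $x^p$. The other terms in (4) therefore have $L^1$-norm $O(\sqrt h)$. The function $H(\cdot,1,t)$ is a probability density whose mean distance from $1$ is $O(\sqrt t)$. Consequently, for Lipschitz $\varphi$,
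$$\|x^p\|_{L^1}\le C,\qquad\Big|\int_0^1x^p\varphi\,\mathrm dz-\lambda b\,\varphi(1)\Big|\le C\sqrt h\,\big(\|\varphi\|+\operatorname{Lip}\varphi\big).\tag{13}$$

*Step 2: continuation beyond the domain.* Extend $a$ to $z\in\mathbb R$ by its boundary values. By Lemmas 2 and 1(i), $x^p$ extends to a Gevrey solution $X$ on $\mathbb R\times(t'+h,t'+2h]$.

At each $z_0\in\{0,1\}$, the function $X$ satisfies a homogeneous Robin condition. Hence Lemma 1(ii) applies to both $X_\pm(\xi,t)=X(z_0\pm\xi,t)$, with kernels $k_\pm$. The right-hand side of (7) is the same for both, so
$$X_+(\xi)-X_-(\xi)=\int_0^\xi k_+X_+-\int_0^\xi k_-X_-.$$
The kernel bounds do not depend on $h$. For bounded $\xi$ and either sign, Gronwall's inequality gives
$$|X_+(\xi)-X_-(\xi)|\le C\int_0^\xi|X_\pm|.\tag{14}$$

Let $\check x$ be the even $2$-periodic extension of $x^p$, which is symmetric about $0$ and $1$. Suppose that $X-\check x=O(1)$ on a bounded interval containing $[0,1]$. Then $X$ is bounded in $L^1$ there by (13). By (14), the bound $X-\check x=O(1)$ extends to the mirror images of this interval about $0$ and $1$. Starting from $[0,1]$, finitely many reflections give $X=\check x+O(1)$ on any fixed bounded interval. It follows that $\mathcal TX=\check x+O(1)$ for bounded $z\ge0$.

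*Step 3: removal of the unknown time scale.* Put $Y(z,t)=\mathrm e^{-\kappa z^2}(\mathcal TX)(z/\ell,t)$. Differentiation gives
$$\dot Y=Y''+\big(2\kappa-\mu-(\dot\kappa+4\kappa^2)z^2\big)Y,\qquad Y(0,t)=y^p(t),\qquad Y'(0,t)=0.$$
On $[0,4R+1]$, the coefficient satisfies (A1) with a larger constant that depends only on $R$ and $\mu$. Apply Lemma 1(ii) to $Y$, taking $\lambda=1$, $q=0$ and $\mu=0$ in that lemma. This yields
$$\sum_{n=0}^\infty\frac{z^{2n}}{(2n)!}(y^p)^{(n)}=\mathrm e^{-\kappa z^2}\,\check x(z/\ell)+O(1).$$

Insert this into (12). The $O(1)$ term contributes $O(\omega)$. The other term gives $\frac12\int_{\mathbb R}\check x\varphi$, where $\varphi(\xi)=\ell\,\mathrm e^{-\kappa\ell^2\xi^2}\Lambda((\ell\xi-\zeta)/\omega)$. Now apply (13) to the folded test function $\sum_{m\in\mathbb Z}[\varphi(2m+\xi)+\varphi(2m-\xi)]$, whose Lipschitz constant is $O(1/\omega)$. The result is
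$$\lambda b\sum_{\nu\text{ odd}}\varphi(\nu)+O(\sqrt h/\omega)=J(\zeta,\vartheta(t'+2h))+O(\omega).$$
Finally, $J$ is $O(1/\omega)$-Lipschitz in $\vartheta$, and $\vartheta(t'+2h)-\vartheta(s)=O(\omega^2)$. $\square$

If the pulse is scaled by a stored number $v$, the readout is $v$ times a number close to $J$. Repeating this produces products of such numbers, although the procedure is linear in $v$. The $O(\omega)$ errors change from pulse to pulse, so each pulse needs its own variable.

Accordingly, a *formula* is an expression built from variables $J_1,\dots,J_M$, each used once, by sums, products and multiplication with constants.

**Lemma 4 (Multipliers).** *Let $F\in C(\Theta)$ and $\delta>0$. For every sufficiently small $\omega$ there are a formula $Q$ and points $\zeta_1,\dots,\zeta_M\in[\omega,4R]$ such that*
$$|Q(J_1,\dots,J_M)-F(\vartheta)|\le\delta$$
*for all $\vartheta\in\Theta$ and all numbers $J_l$ with $|J_l-J(\zeta_l,\vartheta)|\le C_0\omega$.*

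**Proof.** The functions $F$ having this property for every $\delta$ form a closed subalgebra $\mathcal A$ of $C(\Theta)$. For $m\ge2$ and $g\in C_c(0,4R)$, consider
$$Q=\frac{m+1}2\,\omega\sum_kg(k\omega^2)\prod_{l=1}^mJ_{k,l},$$
where $J_{k,l}$ belongs to the point $k\omega^2$.

There are $O(1/\omega)$ grid points within distance $\omega$ of an odd multiple of $\ell$. At these points the product equals $J(k\omega^2,\vartheta)^m+O(\omega)$. At the other $O(\omega^{-2})$ points it is $O(\omega^m)$, and $J=0$. Replacing all products by $J^m$ therefore changes $Q$ by $O(\omega+\omega^{m-1})$, with a constant that also depends on $m$ and $g$.

For $\omega<1/R$ the peaks of $J$ are disjoint. Each peak gives a Riemann sum of step $\omega$ for $\int\Lambda^m=2/(m+1)$. Hence, as $\omega\to0$, the formula $Q$ converges uniformly to
$$G_{m,g}(\vartheta)=\beta^m\sum_{\nu=1,3,\dots}g(\nu\ell)\,\mathrm e^{-m\kappa\nu^2\ell^2},$$
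so that $G_{m,g}\in\mathcal A$.

A function $g$ concentrated near $\ell$ makes $G_{m,g}$ nonzero at $\vartheta$ and zero at any given point with larger first component. For fixed $\ell$, functions $g$ concentrated near $\ell$ and $3\ell$ give $\beta^3\mathrm e^{-3\kappa\ell^2}$ and $\beta^3\mathrm e^{-27\kappa\ell^2}$. These two numbers determine $\kappa$ and $\beta$. Thus $\mathcal A$ separates points and vanishes nowhere. The Stone–Weierstrass theorem gives $\mathcal A=C(\Theta)$. $\square$

## 5 Cooperative output feedback regulator

The regulators work in cycles. At the start $t_0$ of a cycle, agent $i$ holds one number $\bar u_i$. At the end it holds a new number $\bar u_i^+$. Errors are measured relative to
$$S=\|\varepsilon(t_0)\|+|\bar u|+W.$$
The next lemma shows that one cycle recovers the ideal feedback while hardly perturbing the input.

**Lemma 5 (Estimation of the state feedback).** *Let $R\ge2$ and $T,\delta\in(0,1]$. There are linear sampled-data laws on $[t_0,t_0+T]$ for the indices $i=1,\dots,R$, where law $i$ uses only $\bar u_i$ and $\eta_i$, such that for every network in $\Sigma_R$*
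$$|u(t)-\bar u|\le\delta S,\qquad|\bar u^+-U(t_0+T/2)|\le\delta S.$$
*Up to a time shift, the laws do not depend on $t_0$.*

**Proof.** Every choice below depends only on $R,\mu,T,\delta$ and the preceding choices.

*Step 1: a finite expression.* Apply $u=\bar u$ until $s=t_0+T/2$. By Lemma 2 and the rules (A.1) in the Appendix, $|\mathcal D^ne(s)|\le C_T^{n+1}n!^\alpha S$. Since $\alpha<2$, the series (11) can be truncated after $m$ terms, with an error that is an arbitrarily small multiple of $S$.

The truncated sum is linear in derivatives of $e$ at $s$. Its coefficients are fixed polynomials in $1/\lambda$ and its derivatives at $s$. Make the following replacements in turn:

1. Replace the derivatives of $1/\lambda$ by forward difference quotients at the times $s_l=s+lh_1$, $l=0,\dots,m$, where $(m+1)h_1\le T/2$.
2. Replace $e=\sum_nA^n\eta$ by a partial sum.
3. Replace the derivatives of $\eta$ by backward difference quotients.

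By (A1), (A2) and Lemma 2, each error can be made an arbitrarily small multiple of $S$, uniformly on $\Sigma_R$. Thus, up to $\delta S/4$, the number $U_i(s)-\bar u_i$ is a fixed finite linear combination of terms
$$\frac1{b_i(s_0)}\prod_{l=0}^m\lambda_i(s_l)^{-n_l}\;(A^nv)_i.\tag{15}$$
Here $n,n_l\ge0$ are integers and $v$ is a sample of $\eta$ from $(t_0,s]$. In particular, $|v|\le CS$.

*Step 2: reduction to one type of operation.* Consider the following operation, in which agent $j$ is called the sender:
$$\text{agent }j\text{ holds }v;\qquad\text{every agent }i\text{ obtains }L_{ij}\,F(\vartheta_j(s_l))\,v.\tag{16}$$
If there is no agent $j$, the result is zero.

Perform (16) with $F=1$ for $j=1,\dots,R$, and let agent $i$ take minus the sum of its results for $j\ne i$. This multiplies a vector of stored numbers by $A$. Since $L_{jj}=1$, the choices $F=1/(\beta\ell)=1/b$ and $F=\ell^2=1/\lambda$ supply the other factors in (15).

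All terms (15) are therefore computed by a finite list of operations (16), which can be ordered with $l$ nondecreasing. The multipliers are bounded. Hence there is a $\delta_1>0$ such that changing each value of $F$ by at most $\delta_1$ changes the final results by at most $\delta S/4$.

*Step 3: elementary operations.* Apply Lemma 4 with tolerance $\delta_1$ to the three functions $F$, using a common $\omega$ with $\omega^2\le h_1$. Call (16) *elementary* if the value of $F$ is replaced by a number within $C_0\omega$ of $J(\zeta,\vartheta_j(s_l))$.

Every formula can be evaluated by elementary operations. For a sum, both parts are applied to $v$ and each agent adds its results. For a product, the sender applies the second factor to its own result from the first. This gives a finite list of elementary operations. Assign those belonging to $s_l$ to consecutive time slots of a common length $h_0$ in $[s_l,s_l+\omega^2]$.

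The elementary multipliers are bounded as well. Hence there are $B\ge1$ and $\delta_2>0$ with the following property. As long as each elementary operation has an additive error of at most $\delta_2S$, all stored numbers are bounded by $BS$, and the final results change by at most $\delta S/4$.

*Step 4: realization by pulses.* Put $\sigma=\delta/B$ and let $h\le\min(\omega^4,h_0/8)$. In a slot with midpoint $t'$, the sender $j$ applies $\bar u_j+\sigma v$ on $(t',t'+h)$. At all other times, and for all other agents, $u=\bar u$. Agent $i$ forms
$$\frac{M_\zeta[\eta_i](t'+2h)-2M_\zeta[\eta_i](t')+M_\zeta[\eta_i](t'-2h)}{\sigma h}.\tag{17}$$

Assume inductively that the errors in the earlier slots were at most $\delta_2S$. Then $|u-\bar u|\le\delta S$ up to the end of this slot. By (5) and (8), $\|\tilde x\|\le CS$.

By superposition,
$$\eta_i=\eta_i^0+\sigma hv\,L_{ij}\,y_j^p,$$
where $\eta^0$ is the measurement that would result without the present pulse. By Lemma 3, the second term contributes to (17) exactly the result of an elementary operation.

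For $\eta^0$, all inputs are constant throughout the slot. Lemma 2 therefore bounds the second time derivative of $M_\zeta[\eta_i^0]$ on $[t'-2h,t'+2h]$ by $C(h_0)S$. Its contribution to (17) is at most $4C(h_0)hS/\sigma$. Choose $h$ so that this is at most $\delta_2S/2$.

Finally, all inputs are constant on an interval of length $h$ before each of the three readout times. By Lemma 2, the series in (12) can be truncated and its derivatives replaced by backward difference quotients, with an error of at most $\delta_2S/2$ in (17). Then (17) is a fixed linear combination of finitely many samples, and the induction is complete.

Let $\bar u_i^+$ be $\bar u_i$ plus the computed combination of the terms (15). The total error is at most $3\delta S/4$. $\square$

A sequence of short cycles approximates the feedback $u=U$.

**Lemma 6 (Behaviour over one time unit).** *Let $R\ge2$ and $\delta>0$. There is a concatenation of cycles on $[t_0,t_0+1]$, starting from $\bar u$ and ending with $\bar u^+$, such that for every network in $\Sigma_R$ and all $t$ in this interval*
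$$
\begin{aligned}
\|\varepsilon(t)\|&\le\mathrm e^{-\mu(t-t_0)}\|\varepsilon(t_0)\|+\delta S,\\
|\bar u^+-U(t_0+1)|&\le\delta S,\\
|u(t)-u^*(t)|&\le|\bar u-u^*(t_0)|+\sup_{[t_0,t_0+1]}|U-u^*|+\delta S.
\end{aligned}\tag{18}
$$

The proof is in the Appendix.

No constant depending on $R$ appears in (18). This makes it possible to enlarge the uncertainty set as time proceeds. Put
$$E(t)=\|x(t)-x^*(t)\|+|u(t)-u^*(t)|,$$
and note that $|e(t)|\le E(t)$. The main result is the following.

**Theorem 7 (Robust cooperative output regulation).** *For every $\mu>0$ there are linear sampled-data regulators $\mathcal R_1,\mathcal R_2,\dots$, depending only on $\mu$, with the following property. Let the network (1), (2) satisfy (A1)–(A3) for some $R$, and let $u_i=\mathcal R_i\eta_i$. Then for all initial values there is a constant $K$ such that*
$$E(t)\le K\mathrm e^{-\mu t},\qquad t\ge0.$$
*In particular, $|y_i(t)-r(t)|\le K\mathrm e^{-\mu t}$ for all $i$. If $W(t)$ is bounded, then all agent states and inputs are bounded. The constant $K$ depends on the network, the signals and the initial values.*

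**Proof.** On $[n,n+1]$, $n=0,1,\dots$, use the laws of Lemma 6 for the set $\Sigma_{n+2}$ and the tolerance $\delta_n=\mathrm e^{-n^2}$. Agents with $i>n+2$ apply zero and keep their stored number. This defines $\mathcal R_i$.

Let the network satisfy the assumptions with the constant $R$, to which $C$ now refers. Let $\bar u(n)$ and $S_n$ be the quantities belonging to $[n,n+1]$, and put
$$V_n=\|\varepsilon(n)\|+|\bar u(n)-U(n)|.$$
By (8), (10) and (A3), $S_n\le CV_n+K_1\mathrm e^{Rn}$ for some $K_1$. For $n\ge R-2$ the network belongs to $\Sigma_{n+2}$, so (18) gives
$$V_{n+1}\le\mathrm e^{-\mu}V_n+2\delta_nS_n\le(\mathrm e^{-\mu}+2C\delta_n)V_n+2K_1\delta_n\mathrm e^{Rn}.\tag{19}$$
Since $\sum_n\delta_n\mathrm e^{(R+\mu)n}<\infty$, the sequence $\mathrm e^{\mu n}V_n$ is bounded. So is $\mathrm e^{\mu n}\delta_nS_n$.

The first estimate in (18) now bounds $\mathrm e^{\mu t}\|\varepsilon(t)\|$, and hence $\mathrm e^{\mu t}\|\tilde x(t)\|$. The third estimate and (10) bound $\mathrm e^{\mu t}|u-u^*|$. On the finite interval $[0,R-2]$ the solution is bounded. The last claim about boundedness follows from (8). $\square$

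The gains and sampling rates in Theorem 7 increase with time. If $R$ is known and a small residual error is accepted, they can be frozen.

**Theorem 8 (Periodic regulators).** *Let $R\ge2$ and $\mu,\delta>0$. There are $1$-periodic linear sampled-data regulators with finite memory, and a constant $\Gamma$, with the following property. For every network in $\Sigma_R$ and measurements $\eta+\chi$ corrupted by noise $\chi$,*
$$E(t)\le C\mathrm e^{-\mu t}E(0)+\delta\sup_{s\ge0}W(s)+\Gamma\sup_{s\ge0}|\chi(s)|.$$
*Here $u(0)=\bar u(0)$, and $C$ depends only on $R$ and $\mu$.*

**Proof.** Repeat the laws of Lemma 6, designed for the rate $\mu+1$ and a tolerance $\delta'$. On each unit interval, the trajectory is the noise-free trajectory plus the response to $\chi$ from zero data. There are finitely many samples, so (5) bounds this response by $\Gamma'\sup|\chi|$, uniformly on $\Sigma_R$. For small $\delta'$, the argument leading to (19) gives
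$$V_{n+1}\le\mathrm e^{-\mu}V_n+C\delta'\sup W+C\Gamma'\sup|\chi|.$$
Iterate this inequality, use $V_0\le CE(0)$ and (18), and choose $\delta'$ small enough. $\square$

## 6 Examples: limits of robust regulation

Consider a single agent with reference $r=1$,
$$\dot x=x''-\Big(1+\frac{\dot g}g\Big)x,\qquad x'(0,t)=0,\qquad x'(1,t)=u,\qquad y=x(0,t),\tag{20}$$
where $g(t)>0$ is smooth and $2\pi$-periodic.

The function $gx$ solves the nominal system, that is, (20) with $g=1$, for the input $gu$. Hence $gy=P(gu)+O(\mathrm e^{-t})$. Here $P$ is the convolution with an integrable causal kernel. Its transfer function is $1/D(s)$, where
$$D(s)=\sqrt{s+1}\,\sinh\sqrt{s+1},\qquad|D(\mathrm jn)|\sim\tfrac12\sqrt n\,\mathrm e^{\sqrt{n/2}}\quad(n\to\infty).\tag{21}$$
Suppose that $u$ is bounded and $y\to1$. Then every weak-$*$ limit point $u_\infty\in L^\infty(\mathbb R)$ of the shifts $u(\cdot+2\pi n)$ satisfies
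$$P(gu_\infty)=g\quad\text{on }\mathbb R.\tag{22}$$

First take $g=\mathrm e^{\theta\cos t}$, so that the reaction coefficient is $\theta\sin t-1$. A linear map $\mathcal R$ from measurements to inputs has *finite noise gain* if there is a $\Gamma$ such that all bounded $u,\chi$ in the nominal loop $u=\mathcal R(Pu+\chi)$ satisfy
$$\limsup_{t\to\infty}|u(t)|\le\Gamma\limsup_{t\to\infty}|\chi(t)|.\tag{23}$$
By variation of constants, this holds for any regulator with uniformly bounded input and output operators that makes the nominal loop uniformly exponentially stable. Such a regulator may be time-varying and infinite-dimensional.

**Theorem 9 (Nonexistence of an internal model).** *Let $\mathcal R$ be linear. Suppose that, for infinitely many $\theta\in[-1,1]$, the loop formed by (20) with $g=\mathrm e^{\theta\cos t}$, zero initial state and $u=\mathcal R(y-1)$ has a solution with bounded $u$ and $y\to1$. Then $\mathcal R$ does not have finite noise gain.*

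**Proof.** Let $u_\theta$ and $e_\theta$ be the corresponding inputs and errors. The Fourier coefficients of $g$ decay factorially, so
$$u_\theta^*=\mathrm e^{-\theta\cos t}D(\partial_t)\,\mathrm e^{\theta\cos t}$$
is a continuous periodic solution of (22). By Wiener's Tauberian theorem, convolution with an $L^1$ kernel whose Fourier transform has no zeros is injective on $L^\infty(\mathbb R)$. Hence the shifts of $u_\theta$ converge weak-$*$ to $u_\theta^*$.

Take a finite combination $w=\sum c_\theta u_\theta^*$, and put $u=\sum c_\theta u_\theta$ and $e=\sum c_\theta e_\theta$. By linearity,
$$u=\mathcal Re=\mathcal R(Pu+\chi),\qquad\chi=e-Pu.$$
Here $e\to0$. The shifts of $Pu$ are equicontinuous and converge pointwise to $Pw$. Thus (23) would imply
$$\|w\|_\infty\le\Gamma\|Pw\|_\infty$$
on the span $\mathcal U$ of the $u^*_\theta$. Since $P$ is compact on the continuous periodic functions, $\mathcal U$ would be finite-dimensional.

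The map $\theta\mapsto u^*_\theta$ is entire, and it lies in $\mathcal U$ on a set with an accumulation point. All its Taylor coefficients would therefore lie in $\mathcal U$. The $m$-th coefficient is a trigonometric polynomial of degree at most $m$, in which $\mathrm e^{\mathrm jmt}$ has the coefficient
$$\frac1{2^mm!}\sum_{n=0}^m(-1)^{m-n}\binom mnD(\mathrm jn).$$
If these differences vanished for all large $m$, then $D(\mathrm jn)$ would be a polynomial in $n$, contrary to (21). So $\mathcal U$ contains trigonometric polynomials of arbitrarily high degree, which is a contradiction. $\square$

That the steady-state inputs can span an infinite-dimensional space is the mechanism identified for ODEs in [8]. The compactness argument removes the restriction to finite-dimensional internal models.

The second example concerns the Gevrey order. It transfers to the coefficients the known fact that the anti-collocated outputs of the heat equation obey Gevrey-two bounds (see [17]).

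**Theorem 10 (Sharpness of the Gevrey order).** *Let $g=1+\theta\sum_{n\ge1}\mathrm e^{-\sqrt n/2}\cos nt$, with $\theta\ne0$ so small that $g>0$. Then the reaction coefficient in (20) is uniformly Gevrey of order two. For any initial state, no bounded input achieves $y\to1$.*

**Proof.** The first claim follows from
$$\sum_nn^m\mathrm e^{-\sqrt n/2}\le16^m(2m)!\sum_n\mathrm e^{-\sqrt n/4}.$$
For the second claim, multiply (22) by $\mathrm e^{-\mathrm jnt}$ and average over long time intervals. This gives
$$\tfrac12|\theta|\,\mathrm e^{-\sqrt n/2}\,|D(\mathrm jn)|\le\|gu_\infty\|_\infty$$
for all $n\ge1$. By (21), the left-hand side is unbounded. $\square$

## 7 Concluding remarks

For the agents of [1] with uniform Gevrey bounds, and also for time-varying diffusion and input coefficients, exact relative output measurements can replace all model knowledge. The regularity needed is the same Gevrey order, less than two, that the nominal design assumes.

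Theorems 7 and 8 are solvability results. The gains produced by their proofs are very large, and Theorem 7 gives no bound on the transients that is uniform over all networks. Theorem 9 shows that exact linear regulators cannot avoid an infinite noise gain. Finding the smallest noise gain for a given accuracy, and removing the common clock, are not addressed here.

## Appendix: Proofs of lemmas

**Proof of Lemma 1.** At a fixed point in space and time, put
$$|f|_{\rho,m}=\sup_{n\ge0}\frac{|\partial_t^nf|}{\rho^{n+m}(n+m)!^\alpha}.$$
If $|c|_R\le R$ and $\rho\ge2R$, then
$$
\begin{gathered}
|cf|_{\rho,m}\le2R|f|_{\rho,m},\qquad\max\{|f|_{\rho,m+1},|\dot f|_{\rho,m+1}\}\le|f|_{\rho,m},\\
|f|_{4\rho,0}\le(4\rho)^mm!^\alpha|f|_{\rho,m}.
\end{gathered}\tag{A.1}
$$
The first rule follows from the Leibniz formula, because $\binom nl\,l!^\alpha(n+m-l)!^\alpha\le(n+m)!^\alpha$ and $\sum_l(R/\rho)^l\le2$. The second is immediate. The third uses $(n+m)!\le2^{n+m}n!\,m!$.

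(i) Problem (6) is equivalent to $X=X_0+\mathcal JX$, where
$$X_0=g_0+zg_1-\int_0^z(z-\zeta)\frac d\lambda\,\mathrm d\zeta,\qquad\mathcal JX=\int_0^z(z-\zeta)\frac{\dot X-aX}\lambda\,\mathrm d\zeta.$$
By (A.1) and induction,
$$|\mathcal J^mX_0(z,t)|_{\rho,m}\le C^m\frac{z^{2m}}{(2m)!}\,|X_0(t)|_\rho.$$
For $m\ge1$, the $z$-derivative obeys the same bound with $2m-1$ in place of $2m$. Since $\alpha<2$, the series $\sum_mC^mm!^\alpha/(2m-1)!$ converges for every $C$. Hence $X=\sum_m\mathcal J^mX_0$ is a solution with the stated bounds.

The difference of two Gevrey solutions satisfies $X=\mathcal J^mX\to0$, which gives uniqueness. For $a=-\mu$ and $d=g_1=0$, the series is the one in (7).

(ii) The kernel equations are
$$
\begin{gathered}
k_{zz}-k_{\zeta\zeta}=f:=\lambda^{-1}\big(k_t+(a(\zeta,t)+\mu)k\big),\qquad k_\zeta(z,0,t)=q\,k(z,0,t),\\
k(z,z,t)=k_0(z):=q-\int_0^z\frac{a+\mu}{2\lambda}\,\mathrm d\zeta.
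\end{gathered}
$$
In the coordinates $\xi=z+\zeta$ and $\upsilon=z-\zeta$, they take the integral form
$$
\begin{aligned}
k(\xi,\upsilon)={}&k_0(\tfrac\xi2)+k_0(\tfrac\upsilon2)-q-q\int_0^\upsilon k(\xi',\xi')\,\mathrm d\xi'\\
&+\Big(\frac12\int_0^\upsilon\!\!\int_0^{\xi'}+\frac14\int_\upsilon^\xi\!\!\int_0^\upsilon\Big)f\,\mathrm d\upsilon'\,\mathrm d\xi'.
\end{aligned}\tag{A.2}
$$
All integration points $(z',\zeta')$ satisfy $|\zeta'-\zeta|\le z-z'$.

Take $\rho=2R$ and suppose $|k|_{\rho,m}\le B(z)$. Then the single integral is at most $C\int_0^zB$ in $|\cdot|_{\rho,m}$. The double integrals are at most $C\int_0^z(z-z')B(z')\,\mathrm dz'$ in $|\cdot|_{\rho,m+1}$.

In the series of successive approximations, at most $2^{m+m'}$ terms contain $m$ double and $m'$ single integrations. Each of them is bounded in $|\cdot|_{4\rho,0}$ by $C^{m+m'+1}m!^\alpha/(2m+m')!$. These bounds are summable, so (A.2) has a continuous solution with uniform Gevrey bounds. Differentiating (A.2) bounds $k_z$ and $k_{zt}$.

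If $a$ is smooth in $z$, then $k$ is $C^2$. Two integrations by parts show that $\varepsilon=\mathcal TX$ satisfies $\dot\varepsilon=\lambda\varepsilon''-\mu\varepsilon$, with $\varepsilon(0,t)=g_0$ and $\varepsilon'(0,t)=0$. Since $\varepsilon$ is Gevrey, (7) follows from the uniqueness in (i).

In general, mollify $a$ in $z$ and keep the Cauchy data fixed. This preserves all bounds. The series for $X$ and $k$ converge termwise under a common majorant, so (7) passes to the limit. $\square$

**Proof of Lemma 2.** The time change $t\mapsto\int\lambda$ and its inverse preserve Gevrey bounds uniformly. It therefore suffices to treat $\lambda=1$ on an interval $[0,t_1]$ with $h/R\le t_1\le R$. Put $B=\|\tilde x(0)\|+|u|+W$. By (8), the $n$-th derivative of the boundary source $b(u-u^*)$ is bounded by $C^{n+1}n!^\alpha B$.

Following the parameter method of [18], put $x^\theta(t)=\tilde x(\theta t)$ for $\theta\in[\frac12,1]$. Rescaling (4) gives
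$$x^\theta=f(\theta)+\mathcal V(\theta)x^\theta$$
in the space of bounded continuous functions on $[0,1]\times(0,t_1]$. Here $f$ collects the initial value and the source. The operator $\mathcal V(\theta)$ collects the terms with $a$, $q$ and $p$. It is a Volterra operator with kernel bound $C(t-s)^{-1/2}$, so $\|(I-\mathcal V(\theta))^{-1}\|\le C$.

The kernel $H(z,\zeta,\theta t)$ is holomorphic in $\theta$. Within distance $\frac14$ of $[\frac12,1]$, its modulus is at most $CH(z,\zeta,8t)$. Cauchy's estimates and the Leibniz formula show that $f$ and $\mathcal V$ are smooth in $\theta$, with
$$\|f^{(n)}\|\le C^{n+1}n!^\alpha B,\qquad\|\mathcal V^{(n)}\|\le C^{n+1}n!^\alpha.$$
Hence $x^\theta$ is smooth in $\theta$. The numbers $c_n=\|\partial_\theta^nx^\theta\|/n!^\alpha$ satisfy
$$c_n\le C^{n+2}B+\sum_{l=1}^nC^{l+2}c_{n-l}.$$
By induction, $c_n\le C_1^{n+1}B$ for a constant $C_1$ depending only on $R$.

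Since $\partial_\theta^nx^\theta(t)=t^n(\partial_t^n\tilde x)(\theta t)$, the asserted bounds follow. A mild solution with continuous time derivative is classical, because the weak form then gives $\tilde x''\in C[0,1]$ together with the boundary conditions. $\square$

**Proof of Lemma 6.** Let $t_0=0$. Use $1/T\in\mathbb N$ cycles from Lemma 5 with a tolerance $\delta'\le\frac12$. Put $t_k=kT$ and $s_k=t_k+T/2$. Let $\bar u_k$ be the stored value at $t_k$, and let $S_k=\|\varepsilon(t_k)\|+|\bar u_k|+W$. Then
$$|u-\bar u_k|\le\delta'S_k\ \text{ on }(t_k,t_{k+1}],\qquad|\bar u_{k+1}-U(s_k)|\le\delta'S_k.\tag{A.3}$$
The constants below do not depend on $T$ or $\delta'$. By (9),
$$\varepsilon(t)=\mathrm e^{-\mu t}\int_0^1H_{t,0}\,\varepsilon(\zeta,0)\,\mathrm d\zeta+\int_0^t\mathrm e^{-\mu(t-s)}H_{t,s}(1)\,\lambda b\,(u-U)(s)\,\mathrm ds.\tag{A.4}$$

*A priori bound.* Put $m(t)=\sup_{[0,t]}\|\varepsilon\|$. By (8), (10) and (A.3),
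$$|\bar u_{k+1}|\le C(m(t_{k+1})+W)+\tfrac12|\bar u_k|.$$
Hence $|u(t)-U(t)|\le C(S+m(t))$. Then (A.4) gives
$$m(t)\le CS+C\int_0^t(t-s)^{-1/2}m(s)\,\mathrm ds.$$
By Gronwall's inequality, $m(1)$, $\sup|u-U|$ and all $S_k$ are at most $CS$.

*Variation of $U$.* Applying (3) to both terms of (A.4) gives
$$\|\varepsilon(t)-\varepsilon(s)\|\le CS\sqrt{(t-s)/s},\qquad0<s<t\le1.$$
By (8) and (10), the same bound holds for $|U(t)-U(s)|$.

For $t\in(t_k,t_{k+1}]$ with $k\ge1$, one has $t-s_{k-1}\le3T/2$ and $s_{k-1}\ge t/4$. Therefore (A.3) yields
$$|u(t)-U(t)|\le CS\big(\sqrt{T/t}+\delta'\big).$$
For $t\le T$, this inequality follows from the a priori bound.

*Conclusion.* Since $\int_0^t(t-s)^{-1/2}s^{-1/2}\,\mathrm ds=\pi$, the second term in (A.4) is at most $CS(\sqrt T+\delta')$. The first term is at most $\mathrm e^{-\mu t}\|\varepsilon(0)\|$. The bound on the variation of $U$ also gives $|\bar u^+-U(1)|\le CS(\sqrt T+\delta')$.

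Finally, $|\dot u^*|\le CW$. Hence, on cycle $k$ and up to an error $CS(T+\delta')$, the difference $u-u^*$ equals $\bar u-u^*(0)$ if $k=0$, and $(U-u^*)(s_{k-1})$ if $k\ge1$. Choosing $T$ and $\delta'$ small proves (18). $\square$
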